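# Active convex regression in $L_p$ at the cost of the oracle allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A forgetting function is measured one noisy trial at a time, and the best placement of the trials depends on the unknown function. We show that for integrated error, not knowing the function costs only a constant factor. For every $1\le p<\infty$ and every convex body in $\mathbb R^d$, we give an explicit benchmark for the $L_p$ error of actively estimating each bounded convex function. One procedure attains the benchmark at every function and every budget, and it can decide for itself when to stop. For functions bounded away from $0$ and $1$, we prove a matching local minimax lower bound over all sequential procedures. The bounds lose no logarithmic factors and need no smoothness, pilot estimate or cone condition. They also match within the class of convex non-increasing functions with Bernoulli responses.

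## 1 Introduction

Recall of an event declines with the time since it occurred, and the decline slows as it proceeds. The manuscript *Active monotonic regression* [1] therefore models a forgetting function as convex and non-increasing. It asks how Bernoulli trials should be placed sequentially to make the $L_2$ error small.

The main guarantee of [1], its Lemma 2, compares an adaptive allocation with that of an oracle who knows the truth. It concerns one round of a discretized $\ell_\infty$ problem. It assumes an accurate pilot estimate and a constraint set that agrees with a cone near the truth. For the $L_2$ objective, [1] proposes an adaptive program but proves no guarantee for it.

We prove the oracle comparison for that objective, and for every finite $p$ and every dimension. The comparison covers the whole experiment and needs neither assumption. The oracle may use any sequential design and any estimator. The allocation rule is simple: estimate the current error at each point, and sample with density proportional to its $p$th power.

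## 2 Earlier work on adaptive sampling

The closest result is due to Simchowitz, Jamieson, Suchow and Griffiths [13]. They determine the function-specific cost of active convex regression on an interval in $L_\infty$, up to logarithmic factors. Our benchmark uses their midpoint secant error. Integrated loss calls for a different allocation, because the accuracy worth buying now varies from point to point and must itself be learned.

Cai and Low [7] introduced function-specific benchmarks for estimating a univariate convex function at a point from passive data. We borrow their use of differences of local averages to measure bias. Global rates for passive multivariate convex regression are studied in [11]. For noiseless evaluations, [9] gives function-specific $L_p$ bounds for monotone functions and [4] gives worst-case rates for convex functions, both up to logarithms in general. Without shape constraints, [5] and [12] study designs for spatially inhomogeneous functions.

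Several of our tools are classical. Lemma 1 is a functional version of the overlap property of Macbeath regions [8]. The packing in Section 4.1 follows the economic cap covering of [3] and uses Caffarelli's centered sections [6]. Pointwise selection from a family of kernels is in the tradition of [10]. We also use the median of means and Assouad's method [14].

## 3 Active convex regression

### 3.1 Problem description and main result

Let $\Omega\subset\mathbb R^d$ be a convex body of volume $|\Omega|=1$, and fix $1\le p<\infty$. Let $\mathcal C$ be the set of continuous convex functions $\Omega\to[0,1]$. When $\Omega=[0,1]$, let $\mathcal F\subset\mathcal C$ consist of the differentiable non-increasing functions, as in [1].

A procedure chooses each point $X$ using the past data and observes a fresh response $Y$, which is Bernoulli$(f(X))$ or $\mathcal N(f(X),1)$. Our upper bounds use only that $Y$ has conditional mean $f(X)$ and conditional second moment at most $2$. The symbols $c,C,\lesssim,\asymp$ involve constants depending only on $d$ and $p$, and on the margin $b$ below when it is assumed.

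For $x$ in the interior of $\Omega$, put
$$\Delta(x,u)=\tfrac12\big(f(x+u)+f(x-u)\big)-f(x),\qquad M(x,t)=\{u:\ x\pm u\in\Omega,\ \Delta(x,u)\le t\}.$$
The function $\Delta(x,\cdot)$ is even, convex and zero at the origin. So for $t>0$ the set $M(x,t)$ is a symmetric convex body, and
$$M(x,t)\subseteq M(x,st)\subseteq sM(x,t)\qquad(s\ge1).\tag{1}$$
For $\lambda>0$, let $h(x;\lambda)$ be the unique solution $t$ of $t^{p+2}|M(x,t)|=\lambda$. By (1),
$$s^{1/(p+2+d)}h(x;\lambda)\le h(x;s\lambda)\le s^{1/(p+2)}h(x;\lambda)\qquad(s\ge1).\tag{2}$$
Set $\eta=\min(h,1)$ and $R(\lambda)=\int_\Omega\eta(x;\lambda)^p\,dx$. Then $R(1)=1$. By (2), $R(\lambda)/\lambda$ is continuous, strictly decreasing, and unbounded as $\lambda\to0$.

**Definition 1** *For real $T\ge1$, let $\lambda_T\in(0,1]$ solve $R(\lambda)=T\lambda$. Define*
$$\epsilon_T(f)=R(\lambda_T)^{1/p},\qquad H(f,\epsilon)=\min\{T\ge1:\epsilon_T(f)\le\epsilon\}.$$

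Informally, accuracy $t$ on $x+M(x,t)$ takes $t^{-2}$ measurements and contributes $t^p|M(x,t)|$ to the loss. The height $h$ balances the two when each measurement has price $\lambda$.

**Theorem 1**

1. *There is one procedure which, for every $f\in\mathcal C$ and every integer $T\ge1$, returns after at most $T$ measurements an estimate with $\mathbb E_f\|\widehat f-f\|_p^p\lesssim\epsilon_T(f)^p$.*
2. *For each $\epsilon\in(0,1]$, the procedure has a stopping time $\tau$ such that, for every $f\in\mathcal C$,*
$$\mathbb E_f\|\widehat f-f\|_p^p\le\epsilon^p\qquad\text{and}\qquad\mathbb E_f\tau\lesssim H(f,\epsilon).$$
3. *If $f\in\mathcal C$ and $b\le f\le1-b$ with $b>0$, then for every integer $T\ge1$,*
$$\inf\ \sup_{g\in\mathcal C:\ \|g-f\|_p\le\epsilon_T(f)}\mathbb E_g\|\widehat f-g\|_p^p\ \asymp\ \epsilon_T(f)^p.$$
*The infimum is over all sequential procedures with $T$ measurements, including those that depend on $f$. The procedure of part 1 attains this order. If $f\in\mathcal F$, the same holds with $\mathcal F$ in place of $\mathcal C$.*

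Corollary 1 in Section 4.3 restates this as a comparison with the oracle's budget.

### 3.2 Geometry of the benchmark

We use the Brunn–Minkowski inequality and three standard facts about convex bodies $B,B'\subset\mathbb R^d$.

- **(F1)** If $B=-B$, some centered ellipsoid $E$ satisfies $E\subseteq B\subseteq\sqrt d\,E$ (John's theorem; see [2]).
- **(F2)** If $B$ has centroid $0$, then $-B\subseteq dB$ (Minkowski).
- **(F3)** If $B\subseteq B'$ are symmetric and $|B'|\lesssim|B|$, then $B'\subseteq CB$.

For (F3), map the ellipsoid of (F1) to the unit ball. Then $|B'|\lesssim1$, while the convex hull of that ball and any $z\in B'$ has volume $\gtrsim\|z\|$.

When $\lambda$ is fixed, we write $h(x)=h(x;\lambda)$ and $M_x=M(x,h(x))$. Thus $|M_x|=\lambda h(x)^{-p-2}$.

**Lemma 1** *If $y\in x+\frac12M(x,t)$, then $\frac14M(x,t)\subseteq M(y,t)\subseteq2M(x,t)$. Consequently, if $y\in x+\frac12M_x$, then $h(y)\asymp h(x)$ and $cM_x\subseteq M_y\subseteq CM_x$.*

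**Proof** Subtract from $f$ a supporting affine function at $x$. This leaves $\Delta$ unchanged and gives $F\ge0$ with $F(x)=0$ and $F\le2t$ on $x+M(x,t)$. Write $y=x+u$, so that $\Delta(x,u)\le t/2$.

If $v\in\frac12M(x,t)$, then $y\pm v\in x+M(x,t)$. Hence $\Delta(y,v)\le2t$ and $\Delta(y,v/2)\le t$.

If $v\in M(y,t)$, then $x\pm v/2$ is the midpoint of $x-u$ and $y\pm v$. Hence
$$\Delta(x,v/2)\le\tfrac12\big(F(x-u)+F(y)+t\big)=\Delta(x,u)+t/2\le t.$$

Taking $t=h(x)$ gives $h(x)^{p+2}|M(y,h(x))|\asymp\lambda$. The last claim now follows from (1) and (2). ■

**Lemma 2** *Let $\beta=1/(2d+6)$, $0<\lambda\le1$ and $s,T\ge1$.*

1. $s^{-p/(p+2)}R(\lambda)\le R(\lambda/s)\lesssim s^{-\beta}R(\lambda)$.
2. *If $\lambda\le c$, then $R(\lambda)\lesssim\int_{\{h\le1\}}h(x;\lambda)^p\,dx$.*
3. *$\lambda_{sT}\le\lambda_T/s$ and $s^{-1/2}\epsilon_T\le\epsilon_{sT}\le\min(1,Cs^{-\beta/p})\,\epsilon_T$. In particular, $\epsilon_T\ge T^{-1/2}$ and $H(f,\epsilon/2)\lesssim H(f,\epsilon)$.*

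**Proof** Let $W(\lambda)=\{x:h(x;\lambda)>1\}$. We first show that
$$|W(\lambda/s)|\le d^2s^{-1/d}|W(\lambda)|.\tag{3}$$
Since $0\le f\le1$, we have $M(x,1)=(\Omega-x)\cap(x-\Omega)$. The function $\psi(x)=|(\Omega-x)\cap(x-\Omega)|^{1/d}$ is continuous on $\Omega$ and concave by Brunn–Minkowski. Also $W(\lambda)=\{\psi<a\}$ up to a null set, where $a=\lambda^{1/d}$. Let $z$ maximize $\psi$. By (F2), $\psi(z)\ge1/d$. Put $\theta=s^{-1/d}$.

Suppose $a\le\psi(z)$. On each segment from a boundary point to $z$, the set $\{\psi<a\}$ is an initial piece, of relative length $r_a$, say. Concavity gives $r_{\theta a}\le\theta r_a$. In polar coordinates about $z$, the volume $|\{\psi<a\}|$ is an average of $1-(1-r_a)^d$, which lies in $[r_a,dr_a]$. So $|\{\psi<\theta a\}|\le d\theta|\{\psi<a\}|$.

If $a>\psi(z)$, then $|W(\lambda)|=1$ and $\theta a\le d\theta\psi(z)$. Then (3) follows from the previous case at level $\psi(z)$, or is trivial if $d\theta>1$.

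The left inequality in part 1 follows from (2). For the right inequality, split $\Omega$ along $W(\lambda/\sqrt s)$. Outside this set, (2) gives $\eta(x;\lambda/s)^p\le s^{-\beta}\eta(x;\lambda)^p$. The set itself has volume at most $d^2s^{-1/(2d)}R(\lambda)$ by (3).

For part 2, take $s=(2d^2)^d$ and $\lambda\le1/s$. By (3), $|W(\lambda)|\le|W(s\lambda)\setminus W(\lambda)|$. On the latter set, $s^{-1/(p+2)}\le h(x;\lambda)\le1$.

For part 3, let $t=\lambda_T/\lambda_{sT}\ge1$. Then $R(\lambda_T/t)/R(\lambda_T)=s/t$, and this ratio lies in $[t^{-p/(p+2)},1]$. Hence $s\le t\le s^{(p+2)/2}$. The claims follow from part 1 and $\epsilon_1=1$. ■

### 3.3 Reduction to ellipsoids

Call two centered ellipsoids *close* if each lies in twice the other. Fix a maximal family $\mathcal E$ of centered ellipsoids, no two of which are close. Every centered ellipsoid is then close to a member of $\mathcal E$.

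For a symmetric convex body $B$ and $t\ge1$,
$$\#\{E\in\mathcal E:E\subseteq B,\ |E|\ge|B|/t\}\lesssim t^{d^2}.\tag{4}$$
To see this, use (F1) and a linear map to place $B$ in the unit ball with $|B|\gtrsim1$. Each counted ellipsoid is the image of the ball under a symmetric matrix with spectrum in $[c/t,1]$. Two such matrices within $c/(2t)$ in operator norm give close ellipsoids. A volume count in matrix space proves (4).

Fix $x$ and $\lambda$. Let $\mathcal E_x=\{E\in\mathcal E:x+E\subseteq\Omega\}$, and let $A(E)$ be the average of $f$ over $x+E$. Define
$$D(E)=A(E)-A(E/2),\qquad\nu(E)=(\lambda/|E|)^{1/(p+2)},\qquad S(E)=D(E)+\nu(E).$$
The second part of the next lemma will let us select an ellipsoid from data without paying a logarithm.

**Lemma 3** *Let $\gamma=d^2(d+p+2)+1$.*

1. *Every $E\in\mathcal E_x$ satisfies $0\le A(E)-f(x)\le2D(E)$ and $S(E)\gtrsim h(x)$.*
2. $\sum_{E\in\mathcal E_x}(h(x)/S(E))^\gamma\lesssim1$.
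3. *Some $E_x\in\mathcal E_x$ satisfies $E_x\subseteq\frac12M_x$, $|E_x|\gtrsim|M_x|$ and $S(E_x)\lesssim h(x)$.*

**Proof** The bias $A(E)-f(x)$ is the average of $\Delta(x,\cdot)$ over $E$. Since $0\le\Delta(x,u/2)\le\Delta(x,u)/2$, the bias lies between $D(E)$ and $2D(E)$, and is nonnegative.

For $u\in E/2$, Jensen's inequality on $u+E/2\subseteq E$ gives $\Delta(x,u)\le2^{d+1}D(E)$. By (1),
$$E\subseteq2^{d+2}M(x,S(E)).$$
Thus $\lambda=\nu(E)^{p+2}|E|\lesssim S(E)^{p+2}|M(x,S(E))|$, and (2) gives $S(E)\gtrsim h(x)$.

If $S(E)\le th(x)$ with $t\ge1$, then $E\subseteq2^{d+2}tM_x$ and $|E|\ge t^{-p-2}|M_x|$. By (4), there are $O(t^{\gamma-1})$ such ellipsoids. Summing over dyadic $t$ and using part 1 proves part 2.

For part 3, let $B$ be the ellipsoid of (F1) for $M_x$, and choose $E_x$ close to $B/4$. Then $B/8\subseteq E_x\subseteq B/2$, so $D(E_x)\le h(x)$ and $\nu(E_x)\lesssim h(x)$. ■

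The benchmark is also stable under perturbations of $f$.

**Lemma 4** *For $f,g\in\mathcal C$ and $T\ge1$, $\ \epsilon_T(g)\lesssim\epsilon_T(f)+\|g-f\|_p$.*

**Proof** Let $e=\max(\epsilon_T(f),\|g-f\|_p)$ and $\lambda=e^p/T$. Then $\lambda\ge\lambda_T(f)$, so $R_f(\lambda)\le e^p$. Let $M_x$ and $E_x$ refer to $f$. Lemma 3(1), applied to $g$ and $E_x$, gives
$$\eta_g(x)^p\lesssim\eta_f(x)^p+\frac1{|M_x|}\int_{x+\frac12M_x}|g-f|^p.$$
By Lemma 1, $y\in x+\frac12M_x$ implies $x\in y+CM_y$ and $|M_x|\gtrsim|M_y|$. Integrating in $x$ and applying Fubini therefore gives $R_g(\lambda)\le C_1e^p=C_1T\lambda$, with $C_1\ge1$. Hence $\lambda_{C_1T}(g)\le\lambda$ and $\epsilon_{C_1T}(g)^p\le C_1e^p$. Apply Lemma 2(3). ■

## 4 Estimation and allocation of measurements

### 4.1 Oracle allocation

We first bound what any procedure can achieve near a known $f$. The alternatives raise $f$ to an affine function on small caps.

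**Lemma 5** *For each interior point $x$ and each $t>0$, there is an affine $\ell$ such that $\phi=\ell-f$ satisfies*
$$\phi\le(d+1)t\ \text{ on }\Omega,\qquad\{\phi\ge0\}\subseteq x+dM(x,t),\qquad\phi\ge t/2\ \text{ on }x+\tfrac1{2d+4}M(x,t).$$

**Proof** Let $\phi_\xi(y)=f(x)+t+\langle\xi,y-x\rangle-f(y)$. The function $\xi\mapsto\int_\Omega(\phi_\xi)_+$ is coercive, since $x$ is interior. Each $\phi_\xi$ is concave and positive at $x$, so its zero set is null. The integral is therefore differentiable, with gradient $\int_{\{\phi_\xi\ge0\}}(y-x)\,dy$. Take $\phi=\phi_\xi$ at a minimizer. Then $x$ is the centroid of $\{\phi\ge0\}$.

Suppose $\phi(x+u)\ge0$. By (F2) and convexity, $\phi(x\pm u/d)\ge0$. Since
$$\phi(x+v)+\phi(x-v)=2t-2\Delta(x,v),\tag{5}$$
we get $u/d\in M(x,t)$. Concavity on the segment from $x-u/d$ to $x+u$ gives $t\ge\phi(x+u)/(d+1)$. This proves the first two claims.

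For $v\in M(x,t)$, (5) now gives $\phi(x+v)\ge-(d+1)t$. Concavity between $x$ and $x+v$ proves the third. ■

**Proposition 1** *The lower bound in Theorem 1(3) holds, both for $\mathcal C$ and for $\mathcal F$.*

**Proof** Put $\lambda=\lambda_{sT}\le1/s$, where $s$ is a large constant. The implicit constants below do not depend on $s$.

*Packing.* Let $a=b/(2d+2)$ and $\theta=a/(2d+4)$. For each $x$ with $h(x)\le1$, the set $Q_x=x+\theta M_x$ has volume at least $\theta^d\lambda$. Choose a maximal disjoint family $Q_1,\dots,Q_n$ of these sets, with corresponding $x_i,h_i,M_i$. Put
$$m_i=h_i^p|M_i|=\lambda/h_i^2.$$
Every $Q_x$ meets some $Q_i$. Lemma 1, applied at a common point, gives $h(x)\asymp h_i$ and $x\in x_i+CM_i$. Thus $R(\lambda)\lesssim\sum_im_i$ by Lemma 2(2). Conversely, $\eta\gtrsim h_i$ on the disjoint sets $Q_i$. Hence
$$\sum_im_i\asymp R(\lambda)=sT\lambda.\tag{6}$$

Take $\phi_i=\ell_i-f$ from Lemma 5 at $x_i$, with $t_i=ah_i$. By (1), $\phi_i\ge t_i/2$ on $Q_i$ and $\{\phi_i\ge0\}\subseteq x_i+dM_i$. For $\omega\in\{0,1\}^n$, let
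$$g_\omega=\max\big(f,\ \max_{i:\,\omega_i=1}\ell_i\big).$$
This function is convex and takes values in $[b,1-b/2]$. Also
$$\|g_\omega-f\|_p^p\lesssim\sum_im_i\lesssim s^{-\beta}\epsilon_T(f)^p.$$
So for large $s$, every $g_\omega$ is within $\epsilon_T(f)/2$ of $f$.

*Few caps can hide a given cap.* Fix $y\in Q_i$, and let $\mathcal J=\{j\ne i:\phi_j(y)\ge t_i/4\}$. For $j\in\mathcal J$, Lemma 5 gives $h_j\gtrsim h_i$, so $|M_j|\lesssim|M_i|$.

If $u\in M(y,t_i/4)$, then $\phi_j(y+u)+\phi_j(y-u)\ge0$. Both $y$ and one of $y\pm u$ then lie in $x_j+dM_j$, so $u\in2dM_j$. By Lemma 1 and (1), $M(y,t_i/4)\supseteq(a/16)M_i$. Hence $cM_i\subseteq M_j$, and (F3) gives $M_j\subseteq CM_i$.

The disjoint sets $Q_j$, $j\in\mathcal J$, thus lie in $y+CM_i$ and each has volume $\gtrsim|M_i|$. Therefore $\#\mathcal J\le n_0$ for a constant $n_0\ge1$.

*Information.* Draw the $\omega_i$ independently from Bernoulli$(\pi)$, where $\pi=1/(2n_0)$. Let $P_\omega$ be the law of the experiment under $g_\omega$. Let $\omega^{i,0}$ and $\omega^{i,1}$ denote $\omega$ with its $i$th bit set to $0$ and $1$. Put $\kappa_i=\mathbb E_\omega KL(P_{\omega^{i,1}}\|P_{\omega^{i,0}})$.

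In both noise models, the divergence of one response is at most a constant times the squared difference of the means. The chain rule gives
$$\kappa_i\lesssim\pi^{-1}\,\mathbb E\Big[\omega_i\sum_{l=1}^T(g_\omega-g_{\omega^{i,0}})^2(X_l)\Big],$$
where the expectation is over $\omega$ and data drawn from $P_\omega$.

At any point, removing $\ell_i$ changes $g_\omega$ only if $\ell_i$ is the unique maximizer there. This holds for at most one $i$, and the change is $O(h_i)$. Since $m_ih_i^2=\lambda$, (6) gives
$$\sum_im_i\kappa_i\lesssim T\lambda\lesssim s^{-1}\sum_im_i.$$
Choose $s$ so large that $\sum_im_i\kappa_i\le\frac18\sum_im_i$.

*Risk.* Fix $y\in Q_i$. With probability at least $1/2$, all bits in $\mathcal J$ vanish, and then $g_{\omega^{i,1}}(y)-g_{\omega^{i,0}}(y)\ge t_i/4$. Condition on the bits other than $\omega_i$. On this event the Bayes risk at $y$ is at least $\pi(t_i/8)^p(1-\mathrm{TV}(P_{\omega^{i,1}},P_{\omega^{i,0}}))$. By the inequalities of Pinsker and Jensen,
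$$\mathbb E|\widehat f(y)-g_\omega(y)|^p\ge\pi(t_i/8)^p\Big(\tfrac12-\sqrt{\kappa_i/2}\Big).$$
Integrate over the $Q_i$ and apply Jensen's inequality again:
$$\mathbb E\|\widehat f-g_\omega\|_p^p\ge\pi(a/8)^p\theta^d\sum_im_i\Big(\tfrac12-\sqrt{\kappa_i/2}\Big)\gtrsim R(\lambda)\ge s^{-p/2}\epsilon_T(f)^p.$$
This proves the bound for $\mathcal C$.

*The monotone class.* Let $f\in\mathcal F$. If $\ell_i$ has positive slope, then $\phi_i(1)>0$. So $1\in x_i+M_i$, and $M_i=[x_i-1,1-x_i]$. Disjointness of the $Q_i$ allows only $O(1)$ such indices in each dyadic range of $1-x_i$. Since $m_i=\lambda^{p/(p+2)}|M_i|^{2/(p+2)}$, their total weight is $O(\lambda^{p/(p+2)})$.

If they carry at most half of $\sum_im_i$, discard them. The argument above still applies, and every $g_\omega$ is now non-increasing.

Otherwise $R(\lambda)\lesssim\lambda^{p/(p+2)}$. This gives $\epsilon_{sT}\lesssim(sT)^{-1/2}$, and so $\epsilon_T\asymp T^{-1/2}$. The two-point bound for $f$ and $f+cT^{-1/2}$ then suffices.

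Finally, replace each of the finitely many alternatives by a Bernstein polynomial of high degree. These polynomials preserve convexity, monotonicity and range, and they converge uniformly. We may assume $0\le\widehat f\le1$. For fixed $T$ the laws converge in total variation, so the risks converge. The bound therefore holds in $\mathcal F$. ■

### 4.2 Adaptive allocation

#### 4.2.1 The procedure

Fix an odd integer $k$, chosen below in terms of $d$ and $p$. Start with $w_0\equiv1$ and $\widehat f_0\equiv0$. Write $V_j=\int w_j^p$. Round $j=1,2,\dots$ uses $\lambda=2^{-j}$ and has three steps.

1. **Sample.** Let $N_j=\lceil2^jV_{j-1}\rceil$. Measure $k$ independent batches, each of $N_j$ independent points with density $w_{j-1}^p/V_{j-1}$. Put $\rho_j=N_jw_{j-1}^p/V_{j-1}$, so that $\rho_j\ge w_{j-1}^p/\lambda$.

2. **Average.** For each $x$ and each centered ellipsoid $E$ with $x+E\subseteq\Omega$, let $\widehat A(E)$ be the median over the batches of
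$$\frac1{|E|}\sum_{l=1}^{N_j}\frac{Y_l\,\mathbf 1\{X_l\in x+E\}}{\rho_j(X_l)}.$$
Put $\sigma(E)^2=|E|^{-2}\int_{x+E}\rho_j^{-1}$.

3. **Select.** Define
$$\widehat S(E)=|\widehat A(E)-\widehat A(E/2)|+\nu(E)+\sigma(E),\qquad w_j(x)=\min\Big(1,\inf_{E\in\mathcal E_x}\widehat S(E)\Big).$$
If $w_j(x)<1$, let $\widehat E$ be the first minimizer in a fixed ordering, and let $\widehat f_j(x)$ be $\widehat A(\widehat E)$ clipped to $[0,1]$. Otherwise put $\widehat f_j(x)=0$.

A score below $1$ requires $|E|>\lambda$ and $E\subseteq\Omega-\Omega$. By (4), one finite list of ellipsoids serves all $x$ in a round. Also $w_j\ge2^{-j/(p+2)}$, so $2^{j+1}V_j\ge1$ and
$$N_{j+1}\le2^{j+2}V_j.\tag{7}$$

#### 4.2.2 Accuracy of one round

The danger is that a small $w_{j-1}$ starves a region of measurements, and that this mistake compounds over rounds. We show that $w_j$ is unlikely to be too small *whatever design was used*.

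Write $\eta_j(x)=\eta(x;2^{-j})$. For a random variable $Z$, write $\|Z\|_{(m)}=(\mathbb E|Z|^m)^{1/m}$.

**Lemma 6** *Let $m\ge1$, $q=\lceil\max(2\gamma,4pm)\rceil$ and $k=2q+1$. For every $f\in\mathcal C$, $j\ge0$ and interior point $x$,*
$$\Big\|\frac{\eta_j(x)}{w_j(x)}\Big\|_{(m)}+\Big\|\frac{w_j(x)}{\eta_j(x)}\Big\|_{(m)}+\Big\|\frac{\widehat f_j(x)-f(x)}{\eta_j(x)}\Big\|_{(m)}\le C(d,p,m).$$

**Proof** Constants in this proof may depend on $m$. The case $j=0$ holds because $\eta_0\equiv1$. Let $j\ge1$, and abbreviate $h=h(x;2^{-j})$, $\eta=\eta_j(x)$ and $w=w_j(x)$.

*Noise.* Condition on the earlier rounds. Each batch gives unbiased estimates of $A(E)$ and $A(E/2)$ with variance $O(\sigma(E)^2)$. A median errs by more than $t\sigma(E)$ only if $q+1$ batches do. By Chebyshev's inequality, this has probability $O(t^{-2q-2})$. Hence
$$Z(E)=\frac{|\widehat A(E)-A(E)|+|\widehat A(E/2)-A(E/2)|}{\sigma(E)}$$
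has conditional $q$th moment $O(1)$. Let $G=\sup_{E\in\mathcal E_x}Z(E)\sqrt{h/S(E)}$. By Lemma 3(1) and 3(2),
$$\mathbb EG^q\lesssim\sum_{E\in\mathcal E_x}(h/S(E))^{q/2}\lesssim1.$$

*The width is not too small.* Suppose $w<1$, and let $t=S(\widehat E)/h\gtrsim1$. Since $\sigma(\widehat E)\le w$,
$$th\le w+\sigma(\widehat E)Z(\widehat E)\le w(1+G\sqrt t).$$
Dividing by $h\sqrt t$ gives
$$1\lesssim\sqrt t\lesssim(w/h)(1+G).\tag{8}$$
Thus $\eta/w\lesssim1+G$. This also holds when $w=1$. We have shown, for every round and every point, that
$$\|\eta_j(x)/w_j(x)\|_{(q)}\lesssim1.\tag{9}$$

*The width is not too large.* If $h>1$, then $w\le\eta$. Otherwise $\eta=h$, and Lemma 3(3) gives
$$w\le\widehat S(E_x)\lesssim h+\sigma(E_x)\big(1+Z(E_x)\big).$$
On $x+E_x$, Lemma 1 gives $\eta_{j-1}\ge\eta_j\gtrsim h$. Also $\lambda/|E_x|\lesssim h^{p+2}$. Therefore
$$\sigma(E_x)^2\le\frac{\lambda}{|E_x|^2}\int_{x+E_x}w_{j-1}^{-p}\lesssim\frac{h^2}{|E_x|}\int_{x+E_x}\Big(\frac{\eta_{j-1}}{w_{j-1}}\Big)^p.$$
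Minkowski's inequality and (9) for round $j-1$ give $\|\sigma(E_x)\|_{(4m)}\lesssim h$. The quantity $\sigma(E_x)$ is determined by the earlier rounds, and $Z(E_x)$ has bounded conditional $q$th moment. Hence $\|w/\eta\|_{(4m)}\lesssim1$.

*The error.* If $w<1$ and $h\le1$, Lemma 3(1) and (8) give
$$|\widehat f_j(x)-f(x)|\le2th+wG\sqrt t\lesssim h(w/h)^2(1+G)^2.$$
In the other cases we bound the error by $1$. In all cases,
$$|\widehat f_j(x)-f(x)|/\eta\lesssim1+(w/\eta)^2(1+G)^2.$$
The Cauchy–Schwarz inequality finishes the proof. ■

From now on, fix $r=\max(2p,2/\beta)$, and take $k$ from Lemma 6 with $m=pr$. Put $R_j=R(2^{-j})$ and $L_j=\|\widehat f_j-f\|_p^p$. Apply the inequalities of Minkowski and Jensen to the probability measure $\eta_j^p\,dx/R_j$. Lemma 6 then yields
$$\|V_j/R_j\|_{(r)}+\|R_j/V_j\|_{(r)}+\|L_j/R_j\|_{(r)}\lesssim1.\tag{10}$$

#### 4.2.3 Budgets and stopping

**Proof of Theorem 1** For real $T\ge1$, let $e=\epsilon_T(f)$, and let $i\ge0$ be the first index with $2^{-i}\le\lambda_T$. Then $R_i\asymp e^p$ and $2^ie^p\asymp T$. Lemma 2(1) gives
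$$R_j\lesssim2^{-\beta(j-i)}e^p\quad(j\ge i),\qquad 2^{\beta(i-j)}e^p\lesssim R_j\lesssim2^{(i-j)p/(p+2)}e^p\quad(j\le i).\tag{11}$$
For any finite random index $J$, (10), (11) and the Cauchy–Schwarz inequality give
$$\mathbb EL_J\lesssim e^p+\sum_{j<i}R_j\,\mathbb P(J=j)^{1/2}.\tag{12}$$
By (7), (10) and (11), for $j\le i$,
$$\|N_1+\dots+N_{j+1}\|_{(r)}\lesssim\sum_{l\le j}2^lR_l\lesssim2^{-2(i-j)/(p+2)}T.\tag{13}$$

*Part 1.* Let $J\ge0$ be the last round completed within the budget $T$, and return $\widehat f_J$. If $J=j$, then $k(N_1+\dots+N_{j+1})>T$. For $j<i$, (13) and Markov's inequality give
$$\mathbb P(J=j)\lesssim2^{-4p(i-j)/(p+2)}.$$
The $j$th summand in (12) is thus $O(2^{-p(i-j)/(p+2)}e^p)$. Hence $\mathbb EL_J\lesssim e^p$.

*Part 2.* Stop at the first $J\ge0$ with $V_J\le\epsilon^p$, and return $\widehat f_J$. For the analysis take $T=H(f,\epsilon)$, so that $e=\epsilon$.

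By (13), the first $i+1$ rounds have expected cost $O(T)$. For $j>i$, round $j+1$ is run only if $V_j>\epsilon^p$. Its expected cost is at most
$$C2^j\epsilon^p\,\mathbb E(V_j/\epsilon^p)^r\lesssim2^{(1-\beta r)(j-i)}T\le2^{-(j-i)}T.$$
Thus $\mathbb E\tau\lesssim T$, and $J$ is finite almost surely.

For $j<i$, (10) gives $\mathbb P(J=j)\lesssim(\epsilon^p/R_j)^4$. The $j$th summand in (12) is then $O(2^{-\beta(i-j)}\epsilon^p)$, so $\mathbb EL_J\lesssim\epsilon^p$. Running the rule with $c\epsilon$ in place of $\epsilon$ removes the constant. By Lemma 2(3), this changes the cost bound only by a constant factor.

*Part 3.* The lower bound is Proposition 1. The upper bound follows from part 1 and Lemma 4. ■

### 4.3 Comparison with the oracle

An oracle that knows $f$ must still be accurate near $f$, since otherwise it could simply output $f$. Let $T^*(f,\epsilon)$ be the least budget with which some sequential procedure achieves
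$$\mathbb E_g\|\widehat f-g\|_p^p\le\epsilon^p\quad\text{for all }g\in\mathcal C\text{ with }\|g-f\|_p\le K\epsilon.$$
Here $K=K(d,p,b)$ is a sufficiently large constant.

**Corollary 1** *Let $b\le f\le1-b$ and $\epsilon\le1/K$. Then $T^*(f,\epsilon)\asymp H(f,\epsilon)$, and the stopping time of Theorem 1 satisfies*
$$\mathbb E_g\tau\lesssim T^*(f,\epsilon)\quad\text{for all }g\in\mathcal C\text{ with }\|g-f\|_p\le K\epsilon.$$
*For $f\in\mathcal F$, the same holds with $\mathcal F$ in place of $\mathcal C$.*

**Proof** Let $T=\lceil H(f,K\epsilon)\rceil$. Lemma 2(3) gives $K\epsilon/\sqrt2\le\epsilon_T(f)\le K\epsilon$. For large $K$, Proposition 1 shows that $T$ measurements do not suffice. Hence $T^*\ge H(f,K\epsilon)\gtrsim H(f,\epsilon)$.

Conversely, Lemmas 4 and 2(3) give $H(g,c\epsilon)\lesssim H(f,\epsilon)$ throughout the neighborhood. Apply parts 1 and 2 of Theorem 1. ■

A PAC guarantee, as sought in [1], follows by standard amplification. For $\delta\le1/2$, make $O(\log(1/\delta))$ independent runs at accuracy $\epsilon/12$. Each is within $\epsilon/3$ of $f$ with probability at least $3/4$, so a majority are with probability at least $1-\delta$. Return an output that is within $2\epsilon/3$ of a majority of the outputs. On this event its error is at most $\epsilon$.

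## 5 How the cost differs between functions

We evaluate the benchmark for $p=2$.

**Piecewise affine functions.** Suppose $\Omega$ is partitioned into simplices $P_1,\dots,P_n$, unknown to the procedure, and $f$ is affine on each. Let $x\in P_i$ have positive barycentric coordinates $z_0,\dots,z_d$.

The set $M(x,t)$ contains every displacement that changes each $z_l$, other than a largest one, by at most $z_l/d$. So $|M(x,t)|\gtrsim|P_i|\prod_lz_l$. Since $\prod_lz_l^{-1/2}$ is integrable on a simplex, $R(\lambda)\lesssim\sqrt\lambda\sum_i\sqrt{|P_i|}$. Therefore
$$\mathbb E\|\widehat f-f\|_2^2\lesssim\frac{\big(\sum_i\sqrt{|P_i|}\big)^2}{T}\le\frac nT.$$
This parametric rate holds in every dimension, with no logarithm and no bound on the slopes.

**Smooth functions.** Let $f\in\mathcal C$ be $C^2$ on $[0,1]^d$, and put $t_0=\lambda^{2/(d+8)}$. By Taylor's theorem, $t^{-d/2}|M(x,t)|\to c\,(\det\nabla^2f(x))^{-1/2}\in(0,\infty]$ as $t\to0$. Thus $h(x;\lambda)/t_0\to c'(\det\nabla^2f(x))^{1/(d+8)}$.

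With $\delta_l=\min(x_l,1-x_l)$, the set $M(x,t_0)$ contains a box with half-sides $c_f\delta_l\sqrt{t_0}$. So $h/t_0\le C_f\prod_l\delta_l^{-1/4}$, and dominated convergence gives
$$\lim_{T\to\infty}T^{4/(d+4)}\epsilon_T(f)^2=c_d\Big(\int(\det\nabla^2f)^{2/(d+8)}\Big)^{(d+8)/(d+4)}.$$
For a smooth forgetting function, the cost is thus governed by $\int(f'')^{2/9}$.

**The value of feedback.** Even on an interval, a sequential design can beat every fixed design by a power of $T$.

**Proposition 2** *For each $T$ there is a family of convex non-increasing functions $[0,1]\to[1/4,1/2]$ on which our procedure has squared $L_2$ risk $O(1/T)$. Every design chosen in advance, with any estimator, has worst-case risk $\gtrsim T^{-31/35}$ on this family.*

**Proof** Let $a=1/\lceil T^{1/7}\rceil$ and $n=\lceil C_0T^{4/35}\rceil$, with $C_0$ a large constant. Divide $[0,1]$ into windows of length $a$. For a window $I$, define $f_I$ by $f_I(1)=1/4$, $f_I'(1)=0$ and $f_I''=\mathbf 1_I/(4a)$. Divide $I$ into $n$ equal cells. The family consists of all functions obtained from some $f_I$ by replacing it with its chord on any subset of the cells.

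Take a member of the family, and cut its window at the cell boundaries and at the multiples of $a^2$. This gives $O(1/a)$ pieces, within each of which $\Delta\le a^3$. At most two affine pieces lie outside the window. If $x$ is at distance $\delta$ from the ends of its piece, then $h(x;\lambda)\le a^3\mathbf 1_I(x)+(\lambda/\delta)^{1/4}$. Hence $R(\lambda)\lesssim a^7+\sqrt\lambda$, and $\epsilon_T^2\lesssim1/T$.

Now fix a possibly randomized design. The interior of some window receives at most $Ta$ measurements in expectation. At least half of its cells then receive at most $2Ta/n$. A chord changes the function by a parabola of height $a/(32n^2)$. The divergence for switching one of these cells is $O(Ta^3/n^5)$, which is at most $1/8$ for large $C_0$. Assouad's lemma gives risk $\gtrsim a(a/n^2)^2\asymp T^{-31/35}$. ■

## 6 Discussion

For the integrated-error problem of [1], adaptive allocation matches the oracle within a constant factor. Convexity removes the logarithms in two places. Few ellipsoids can compete with the best one at a point (Lemma 3), and a measurement is sensitive to the removal of at most one cap (Proposition 1).

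The result has several limits. The constants depend on $d$ and $p$ and have not been optimized. The case $p=\infty$, treated in [13], is not covered. The lower bound assumes a margin $b$, since Bernoulli noise degenerates near $0$ and $1$; the upper bounds need no margin. Finally, we do not claim that the factor $\log(1/\delta)$ in the PAC version is optimal.
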